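# A phase transition in the optimality of local linear LAD estimation under adversarial outliers and spatial dependence

Claude

*Autonomous unpublished manuscript*

**Abstract** We study regression on a planar grid of $N$ points when the errors form a stationary random field and an adversary replaces $k$ observations. The target is the value at one point of a function of smoothness $s$, and $N^{s/(2s+2)}\ll k\ll N$. For symmetric, near-epoch dependent errors with regular conditional laws, we find the exact asymptotic minimax risk and attain it without knowing the error law. The risk is governed by the slope $J$ of Ornstein's distance between the field and its translates. The local linear least absolute distance (LAD) estimator attains it if and only if $J$ equals the marginal density at zero. Our main theorem shows that this equality holds exactly for Gibbs fields with a uniformly convex self-potential of bounded curvature and sufficiently weak, exponentially decaying difference interactions of arbitrary signs. It fails for the first-order Gaussian conditional autoregression with coefficient below $-1/8$, so that model has a phase transition. For a finitely dependent Gaussian field outside our regularity assumption, even the minimax rate improves.

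**Keywords** Adversarial contamination · Fixed-design model · Gibbs random field · Local linear M-estimator · Minimax risk · Ornstein distance

## 1 Introduction

Images and other lattice data often have two awkward features together: the errors are spatially dependent, and some recorded values are grossly wrong. Smoothing under spatial dependence was studied by Hallin et al. (2004) and Machkouri (2007), and robust local fitting by Fan and Jiang (1999) and Cai and Ould-Saïd (2003). Chen and Zhang (2009) joined the two subjects in the model below.

For $\mathbf n=(n_1,n_2)$, put $\Lambda_{\mathbf n}=\{1,\dots,n_1\}\times\{1,\dots,n_2\}$, $N=n_1n_2$ and $x_i=(i_1/n_1,i_2/n_2)$. Limits are taken as $N\to\infty$ with $n_1\asymp n_2$. The model is
$$Y_i=m(x_i)+\varepsilon_i,\qquad i\in\Lambda_{\mathbf n},\tag{1.1}$$
where $\{\varepsilon_i,\ i\in\mathbf Z^2\}$ is stationary. Under strong mixing, Chen and Zhang proved consistency and asymptotic normality of local linear M-estimators for convex losses, including the LAD loss.

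These estimators are meant to resist outliers, yet they treat each residual separately. Under dependence a wrong value can be checked against its neighbours, so one expects to do better. We ask how much better, when up to $k$ observations are replaced by an adversary who sees the data.

For independent data, Huber (1964) showed that the median has minimax bias. Contaminated nonparametric regression with independent errors was studied by Du et al. (2018), Zhao and Wan (2023) and Li and Neykov (2026). Zhao and Wan obtained, up to logarithms, the uniform rate for Lipschitz functions with $k$ adversarial responses.

For dependent data, Gastwirth and Rubin (1975) computed efficiencies of robust estimators, and Künsch (1984) and Martin and Yohai (1986) developed influence functions. Portnoy (1977, 1979) studied Huber's minimax variance problem for moving averages, where the optimal score changes already at first order in the dependence. We know of no published exact minimax result for (1.1) with dependent errors and outliers.

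This paper answers the question when $k=o(N)$ and the outliers dominate the ordinary stochastic error. Let $f$ be the marginal error density. The assumptions are stated in Sect. 2.

* For symmetric near-epoch dependent errors with regular conditional laws, one number $J\ge f(0)$ determines the minimax risk (Theorem 3.1). For smoothness two, the risk is asymptotic to $\{2Lk/(\pi JN)\}^{1/2}$, where $L$ bounds the Taylor remainder. The LAD risk is the same expression with $f(0)$ in place of $J$.
* For uniformly convex Gibbs fields with sufficiently weak interactions of any signs, $J=f(0)$ exactly (Theorem 3.2). Knowledge of the whole error law then gives no asymptotic gain over local linear LAD. This is our main result.
* Stronger Gaussian dependence can give $J>f(0)$ (Theorem 3.3), and in a degenerate case a faster rate (Theorem 3.4).

Several tools are borrowed. Ornstein's (1973) distance and related metrics entered qualitative robustness through Papantoni-Kazakos and Gray (1979) and Boente et al. (1987). Liu et al. (2021) used Hamming transport to obtain orders of magnitude for coordinate-wise corruption of independent vectors. The two-point method is that of Huber (1964) and Donoho and Liu (1988).

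The proof of Theorem 3.2 starts from the cluster representation of Edwards and Sokal (1988) and Wolff (1989); see Cohen-Alloro and Peled (2017) for its use with real-valued fields. With interactions of mixed sign, reflecting a cluster moves some coordinates in the wrong direction. The new step is to dismantle the cluster one site at a time, in an order that controls arbitrarily large field values, and to show that the wrong moves are outweighed.

Section 2 introduces the estimators and assumptions, Sect. 3 states the results, and Sect. 4 proves them. Auxiliary facts are in the Appendix.

## 2 Estimators and assumptions

Fix $x_0\in(0,1)^2$ and $s,L>0$. Let $\mathcal F$ be the class of functions $m$ for which there is an affine function $m^\circ$ with
$$|m(x)-m^\circ(x)|\le L\|x-x_0\|^s\quad\text{for all }x\in[0,1]^2 .$$
Classes of this type were used by Sacks and Ylvisaker (1978) and Fan (1993). The case $s=2$ corresponds to the setting of Chen and Zhang (2009).

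Let $H(y,z)=\#\{i:y_i\ne z_i\}$. We observe an array $Z$ with $H(Z,Y)\le k$, and call such an array *admissible*. Fix $\alpha\in(0,1/2)$. The risk of a Borel estimator $T$ is
$$R(T)=\inf\Big\{r:\ \sup_{m\in\mathcal F}P\Big(\sup_{Z\text{ admissible}}|T(Z)-m(x_0)|>r\Big)\le\alpha\Big\}.$$
The event here is analytic, so its probability is defined. Let $R^*=\inf_TR(T)$, where $T$ may depend on $s,L,k$ and on the law of the error field. Except in Theorem 3.4, we assume
$$k/N\to0,\qquad k\,N^{-s/(2s+2)}\to\infty.\tag{2.1}$$
For $\lambda>0$ put
$$h(\lambda)=\Big(\frac{(s+2)k}{\pi sL\lambda N}\Big)^{1/(s+2)},\qquad\theta(\lambda)=L\,h(\lambda)^s.$$
The second condition in (2.1) says that $\theta(\lambda)$ is of larger order than the usual rate $N^{-s/(2s+2)}$.

For random vectors $X,X'$, let $W(X,X')$ be the infimum of $EH(X,X')$ over all couplings of their laws. This is a metric on laws. With $Q_\ell=\{0,\dots,\ell-1\}^2$, define
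$$J=\sup_{\ell\ge1,\ t>0}\frac{W(\varepsilon_{Q_\ell},\ \varepsilon_{Q_\ell}+t\mathbf 1)}{t\ell^2}.\tag{2.2}$$
As $\ell\to\infty$, the ratio $W/\ell^2$ tends to Ornstein's distance between the field and its translate by $t$. Thus $J$ measures how many sites must be changed to imitate a small shift.

We use the following assumptions.

**(A1)** $\varepsilon_i=g(\xi_{i+j},\ j\in\mathbf Z^2)$ for a measurable $g$ and an i.i.d. field $\xi$. For each $r\ge1$ there is a function $\varepsilon_0^{(r)}$ of $\{\xi_j:\|j\|_\infty<r\}$ with $E\min(1,|\varepsilon_0-\varepsilon_0^{(r)}|)\le\Delta(r)$. Here $0<\Delta\le1$ is nonincreasing and $\sum_r r\Delta(r)^{1/2}<\infty$.

**(A2)** There is $B<\infty$ such that $d_{TV}(\varepsilon_S,\varepsilon_S+te_0)\le B|t|$ for all $t$ and all finite $S\ni0$, where $e_0$ is the unit vector at site $0$.

**(A3)** The fields $\varepsilon$ and $-\varepsilon$ have the same law. The density $f$ of $\varepsilon_0$ is continuous and positive at $0$.

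**(A4)** The law of $\varepsilon$ is the limit, as the finite set $S$ increases to $\mathbf Z^2$, of the laws $\mu_S$ with densities proportional to
$$\exp\Big\{-\sum_{i\in S}V(y_i)-\sum_{\{i,j\}\subset S}\Phi_{i-j}(y_i-y_j)\Big\}.\tag{2.3}$$
The functions $V$ and $\Phi_j=\Phi_{-j}$ are even and $C^2$, with $1\le V''\le\kappa$ and $|\Phi_j''|\le b_j=b_{-j}$. The $b_j$ decay exponentially, and $\sum_{j\ne0}b_j^{1/2}\le\eta\le1/16$.

*Remark 2.1* Conditions (A1)–(A3) require no moments. They hold for centred Gaussian fields with a positive analytic spectral density, and for such a field plus independent Cauchy noise. Condition (A1) takes the place of strong mixing.

*Remark 2.2* By Lemma B, the limit in (A4) exists and satisfies (A1)–(A3). No sign, monotonicity or convexity condition is imposed on the $\Phi_j$. For example, $\Phi_j(y)=\beta_j\cos y$ is allowed, with small exponentially decaying $\beta_j$ of any signs.

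Let $D_h=\{i:\|x_i-x_0\|\le h\}$. The local linear LAD fit $\widehat m_h$ is an affine function minimizing $\sum_{i\in D_h}|Z_i-\widehat m_h(x_i)|$. It is the estimator of Chen and Zhang (2009) with absolute loss and a flat kernel.

Our second estimator corrects this fit using blocks of residuals. A *score* of side $\ell$ is an odd $C^2$ function $\Psi$ on $\mathbf R^{Q_\ell}$, with bounded first and second derivatives, such that
$$|\Psi(y)-\Psi(z)|\le H(y,z).\tag{2.4}$$
Write $\dot\Psi=\sum_j\partial_j\Psi$ and $\lambda(\Psi)=\ell^{-2}E\dot\Psi(\varepsilon_{Q_\ell})$. Lemma 4.2 provides a fixed sequence of scores $\Psi_1,\Psi_2,\dots$ that serves for all error laws. Set
$$h_0=(k/N)^{1/(s+2)},\qquad\gamma=h_0^s+(Nh_0^{2s+2})^{-1/2},\qquad K=\lceil\log(1/\gamma)\rceil .$$
By (2.1), $\gamma\to0$. Let $\widehat e_i=Z_i-\widehat m_{h_0}(x_i)$. For a function $\varphi$ on $\mathbf R^{Q_\ell}$ put
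$$\mathrm{av}_h(\varphi,\widehat e)=\frac1{\ell^2|D_h|}\sum_{i:\ i+Q_\ell\subset D_h}\varphi(\widehat e_{i+Q_\ell}).$$
Choose $\widehat p\le K$ to maximize $\mathrm{av}_{h_0}(\dot\Psi_p,\widehat e)$. Let $\widehat\lambda$ be the point of $\{1/K,2/K,\dots,K\}$ nearest to this maximum. Define
$$\widetilde m=\widehat m_{h_0}(x_0)+\widehat\lambda^{-1}\,\mathrm{av}_{h(\widehat\lambda)}(\Psi_{\widehat p},\widehat e).\tag{2.5}$$
This estimator uses $s,L,k$, but not the error law. We make no claim about its computational cost.

## 3 Main results

We begin with the exact risks.

**Theorem 3.1** *Suppose that (2.1) and (A1)–(A3) hold. Then $f(0)\le J\le B$, and*
$$R\big(\widehat m_{h(f(0))}(x_0)\big)\sim\theta(f(0)),\tag{3.1}$$
$$R^*\sim R(\widetilde m)\sim\theta(J).\tag{3.2}$$

The efficiency of this LAD estimator is therefore $(f(0)/J)^{s/(s+2)}$. The next theorem shows that it equals one on a whole neighbourhood of independence.

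**Theorem 3.2** *For every $\kappa\ge1$ there is $\eta(\kappa)>0$ such that (A4) with $\eta\le\eta(\kappa)$ implies $J=f(0)$. Under (2.1), the estimator $\widehat m_{h(f(0))}(x_0)$ is then asymptotically minimax among all estimators. The minimax risk is asymptotically the same as for independent errors with density $f$.*

Some restriction on the dependence is necessary.

**Theorem 3.3** *Let $\varepsilon$ be a Gaussian field satisfying (A1)–(A3), and let $\Sigma_S$ be the covariance matrix of $\varepsilon_S$. Then $J>f(0)$ in each of the following cases.*

*(a) For some finite $S$, the vector $\Sigma_S^{-1}\mathbf 1$ has a negative entry.*

*(b) Given the other sites, $\varepsilon_i$ is normal with variance one and mean $\beta\sum_{\|j-i\|=1}\varepsilon_j$, where $-1/4<\beta<-1/8$.*

Without (A2), the rate itself can change. Let $(\mathsf A\xi)_i=\frac14\sum_{\|j-i\|=1}\xi_j$.

**Theorem 3.4** *Let $\varepsilon=\xi-\mathsf A\xi$, where the $\xi_i$ are independent standard normal variables. If $k\to\infty$ and $k/N\to0$, then*
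$$R^*\asymp(k/N)^{3s/(2s+6)}.$$

*Example 3.1* Consider a Gaussian conditional autoregression (Besag 1974), with conditional mean $\sum_j\beta_j\varepsilon_{i+j}$ and exponentially decaying coefficients. After rescaling it has the form (2.3), with $V(y)=y^2/2$ and $\Phi_j(y)=\beta_jy^2/\{2(1-\sum_l\beta_l)\}$. Hence $J=f(0)$ whenever $\sum_j|\beta_j|^{1/2}$ is below an absolute constant.

In the first-order scheme, $J=f(0)$ on an interval around $\beta=0$, while $J>f(0)$ for $\beta<-1/8$. Since $f(0)$ is analytic in $\beta\in(-1/4,1/4)$, the minimax constant is not.

*Example 3.2* Suppose the correlations of a Gaussian field satisfying (A1)–(A3) obey $1-r_{2j}>2(1-r_j)$ for some lag $j$. This is typical of smooth fields on fine grids. For $S=\{-j,0,j\}$, the middle entry of $\Sigma_S^{-1}\mathbf 1$ has the sign of $1+r_{2j}-2r_j<0$. So $J>f(0)$.

*Example 3.3* The Gaussian moving averages $\varepsilon=\xi-\vartheta\mathsf A\xi$, $0\le\vartheta\le1$, are finitely dependent and so satisfy the mixing condition of Chen and Zhang (2009). They show all three regimes.

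* For small $\vartheta$, expand $(1-\vartheta\mathsf A)^{-2}$ in powers of $\vartheta$. Example 3.1 then gives $J=f(0)$.
* As $\vartheta\uparrow1$, we have $J\ge c(1-\vartheta)^{-1/2}$ by Remark 4.1, so the efficiency of LAD tends to zero.
* At $\vartheta=1$ and $s=2$, the minimax rate improves from $(k/N)^{1/2}$ to $(k/N)^{3/5}$.

*Remark 3.1* We do not locate the transition in Example 3.1 exactly. We also do not treat a fixed positive fraction of outliers, or $k$ of order $N^{s/(2s+2)}$.

## 4 Proofs

The letters $C,c$ denote positive constants that do not depend on $\mathbf n$, $m$ or $Z$. The symbols $O_P$ and $o_P$ are uniform in $m\in\mathcal F$ and apply to the supremum over admissible $Z$. Lemmas 4.2–4.4 assume (A1)–(A3).

If $X$ and $X'$ have the same marginal law outside a set $S$ of coordinates, then
$$W(X,X')\le|S|\,d_{TV}(X,X').\tag{4.1}$$
To see this, make the coordinates outside $S$ equal and couple the conditional laws maximally.

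**Lemma 4.1** *Let $X,X'$ be random vectors on one probability space, each satisfying the bound in (A2) in every coordinate. For a deterministic vector $v$ and numbers $u_i>0$,*
$$W(X,X+v)\le B\|v\|_1,\tag{4.2}$$
$$W(X,X')\le\sum_i\big\{2Bu_i+E\min(1,|X_i-X_i'|/u_i)\big\}.\tag{4.3}$$

*Proof* For (4.2), shift one coordinate at a time and use (4.1).

For (4.3), add to each coordinate of each vector an independent uniform variable on $[0,u_i]$. By (4.2) and conditioning on the added noise, this moves each law by at most $B\sum u_i$. Given $(X,X')$, the smoothed vectors can be coupled coordinate by coordinate, with disagreement probabilities $\min(1,|X_i-X_i'|/u_i)$. □

By (4.2), $J\le B$. Also, every bounded Borel function $\Psi$ on $\mathbf R^{Q_\ell}$ satisfying (2.4) obeys
$$E\Psi(\varepsilon_{Q_\ell}+t\mathbf 1)-E\Psi(\varepsilon_{Q_\ell})\le Jt\ell^2,\qquad t>0.\tag{4.4}$$
Taking $\ell=1$ and $\Psi(y)=I(y>0)$ gives $J\ge f(0)$.

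**Lemma 4.2** *There is a sequence of scores $\Psi_p$, not depending on the error law, such that*
$$J=\sup_\Psi\lambda(\Psi)=\sup_p\lambda(\Psi_p).$$
*The side of $\Psi_p$ and its first and second partial derivatives are bounded by $p$.*

*Proof* By (4.4), $\lambda(\Psi)\le J$ for every score. Conversely, let $J'<J$, and choose $\ell,t$ for which the ratio in (2.2) exceeds $J'$.

By (4.3), for small $u$ the transport distance for the metric $d_u(y,z)=\sum_j\min(1,|y_j-z_j|/u)$ still exceeds $J't\ell^2$. Lemma A(i) gives a function $\varphi$, 1-Lipschitz for $d_u\le H$, with
$$E\varphi(\varepsilon_{Q_\ell}+t\mathbf 1)-E\varphi(\varepsilon_{Q_\ell})>J't\ell^2 .$$
This function is bounded and uniformly continuous. Mollifying it preserves (2.4) and the strict inequality, and gives bounded derivatives. By the mean value theorem, some translate $\varphi(\cdot+r\mathbf 1)$ has $\lambda>J'$. Its odd part is a score, with the same $\lambda$ by (A3).

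Scores with a given side and a given integer bound on their derivatives form a separable set for $C^1$ convergence on compacts. On this set $\lambda$ is continuous, by dominated convergence. Enumerate countable dense subsets of all these sets, inserting the zero score where needed to meet the bound by $p$. □

**Lemma 4.3** *Let $D\subset\mathbf Z^2$ be finite.*

*(a) For any real $z_i$ and any $|c_i|\le1$, $\ \mathrm{Var}\sum_{i\in D}c_iI(\varepsilon_i\le z_i)\le C|D|$.*

*(b) Let $\ell\le K$, and let each $\varphi_i$ be bounded by $K^2$ and $K$-Lipschitz in each coordinate. Then $\mathrm{Var}\sum_{i\in D}\varphi_i(\varepsilon_{i+Q_\ell})\le CK^C|D|$.*

*Proof* Replace each error by its approximation of range $r$ from (A1). Terms whose indices are at distance at least $2r+\ell$ then become independent, where $\ell=1$ in (a).

Condition (A2) gives $f\le B$. So in (a), the $L^1$ change of a term is at most $2Bu+\Delta(r)/u$ for $0<u\le1$, and we take $u=\Delta(r)^{1/2}$. In (b) the change is at most $2K^4\Delta(r)$. The terms are bounded, so summing the covariances and using (A1) proves both claims. □

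Put $\varrho_i=m(x_i)-m^\circ(x_i)$, and let $\bar\varrho_h$ be its average over $D_h$. For $h\asymp h_0$ we have
$$|D_h|\sim\pi h^2N,\qquad|\bar\varrho_h|\le(1+o(1))\frac{2Lh^s}{s+2}.\tag{4.5}$$
The definition of $h(\lambda)$ gives
$$\frac{2Lh^s}{s+2}+\frac{k}{\lambda\pi h^2N}=\theta(\lambda)\qquad\text{at }h=h(\lambda).\tag{4.6}$$

**Lemma 4.4** *Assume (2.1), and let $h\asymp h_0$. Then $\sup_{\|x-x_0\|\le h}|\widehat m_h(x)-m^\circ(x)|=O_P(h^s)$, and*
$$|\widehat m_h(x_0)-m(x_0)-\bar\varrho_h|\le\frac{k}{f(0)|D_h|}+o_P(h^s).$$
*For $m(x)=L\|x-x_0\|^s$, there is an admissible array for which $\widehat m_h(x_0)=\bar\varrho_h+k/(f(0)|D_h|)+o_P(h^s)$.*

*Proof* Write $\tau=h^s$, $D=D_h$ and $u_i=(1,(x_i-x_0)^\top/h)^\top$. For $\beta\in\mathbf R^3$ let
$$M_Z(\beta)=\frac1{|D|\tau^2}\sum_{i\in D}\big\{|Z_i-m^\circ(x_i)-\tau\beta^\top u_i|-|Z_i-m^\circ(x_i)|\big\}.$$
A minimizer $\widehat\beta$ gives the coefficients of $(\widehat m_h-m^\circ)/\tau$.

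We use the identity $|e-v|-|e|=v\int_0^1\{2I(e\le yv)-1\}\,dy$. Lemma 4.3(a) and Minkowski's inequality show that $M_Y(\beta)$ has standard deviation $O((|D|\tau^2)^{-1/2})=o(1)$. Computing the mean by (A3), we get
$$M_Y(\beta)=f(0)\{\beta^\top U\beta-2\beta^\top\zeta\}+o_P(1).\tag{4.7}$$
Here $U=\mathrm{diag}(1,\frac14,\frac14)$, and $\zeta=(|D|\tau)^{-1}\sum_D\varrho_iu_i$ is bounded. Apply Lemma A(ii) to $M_Y(\beta)+2f(0)\beta^\top\zeta$ along arbitrary sequences of functions $m$. This shows that (4.7) is uniform on compact sets.

Let $\chi=k/(|D|\tau)$, which is of order one. For every admissible $Z$, the function $M_Z-M_Y$ vanishes at $0$. Between $\beta$ and $\beta'$ it changes by at most $2\chi\max_D|(\beta-\beta')^\top u_i|$. So, with probability tending to one, all the $M_Z$ are positive on a fixed large sphere. By convexity, their minimizers lie inside it. This is the first claim.

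Comparing $\widehat\beta$ with $\widehat\beta\pm(\delta,0,0)^\top$ gives
$$0\le f(0)\{\pm2\delta(\widehat\beta_1-\zeta_1)+\delta^2\}+2\chi\delta+o_P(1).$$
As $\delta>0$ is arbitrary, the second claim follows.

For the last claim, take $m^\circ=0$ and choose $c>0$ with $P(\varepsilon_0<-c)>0$. Since $k=o(|D|)$, with probability tending to one there are $k$ sites in $D$ with $\varepsilon_i<-c$. Set $Z_i=1$ at these sites. On compact sets, $M_Z-M_Y$ is then eventually linear, with slope $-2\chi$ in $\beta_1$. The same comparison gives $\widehat\beta_1=\zeta_1+\chi/f(0)+o_P(1)$. □

*Proof of Theorem 3.1* Relation (3.1) follows from Lemma 4.4, (4.5) and (4.6). We prove (3.2) in three steps.

*Step 1: the upper bound.* Let $\tau=h_0^s$. We work simultaneously with all $p\le K$ and with the $O(K)$ bandwidths consisting of $h_0$ and the $h(\lambda)$ for grid values $\lambda\in[J/2,2J]$. All these bandwidths are of order $h_0$. Union bounds cost only powers of $K$, and $K^C\gamma\to0$. Note that
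$$k/|D_h|=O(\tau),\qquad|D_h|^{-1/2}=O(\gamma\tau).$$
The fraction of sites of $D_h$ within lattice distance $K$ of its complement is $O(K\gamma\tau)$.

The residuals at uncorrupted sites are $\varepsilon_i+v_i$, where $v_i=\varrho_i-(\widehat m_{h_0}-m^\circ)(x_i)$. By Lemma 4.4, $\max_{D_h}|v_i|=O_P(\tau)$. Remove the corruptions, drop $v$, and apply Lemma 4.3(b). This gives
$$\max_{p\le K}|\mathrm{av}_{h_0}(\dot\Psi_p,\widehat e)-\lambda(\Psi_p)|=O_P(K^C\gamma).$$
By Lemma 4.2, both $\widehat\lambda$ and $\lambda(\Psi_{\widehat p})$ equal $J+o_P(1)$.

Each site lies in at most $\ell^2$ blocks of side $\ell$. Hence (2.4) gives
$$|\mathrm{av}_h(\Psi_p,\widehat e)-\mathrm{av}_h(\Psi_p,\varepsilon+v)|\le k/|D_h|.\tag{4.8}$$
Expand $\Psi_p(\varepsilon+v)$ to first order in $v$. The remainder is $O_P(K^C\tau^2)$. The term of order zero has mean zero by symmetry, so its average is $O_P(K^C\gamma\tau)$.

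The array $v$ is a linear combination of four deterministic bounded arrays, with coefficients $O_P(\tau)$. So Lemma 4.3(b) lets us replace each $\partial_j\Psi_p$ in the linear term by its expectation, with error $O_P(K^C\gamma\tau)$. Every site away from the boundary of $D_h$ then receives the same total weight. Therefore
$$\mathrm{av}_h(\Psi_p,\varepsilon+v)=\lambda(\Psi_p)\,|D_h|^{-1}\sum_{i\in D_h}v_i+O_P(K^C\gamma\tau).$$
The centroid of the design points in $D_h$ is $x_0+o(h)$. So the average of $v$ equals $\bar\varrho_h-\{\widehat m_{h_0}(x_0)-m(x_0)\}+o_P(\tau)$. Substituting in (2.5) and using (4.5), (4.6) and (4.8), we obtain
$$|\widetilde m-m(x_0)|\le(1+o_P(1))\,\theta(J).\tag{4.9}$$

*Step 2: a transport bound.* Fix $\delta\in(0,1)$. Put $h=(1-\delta)h(J)$, $\theta'=Lh^s$ and
$$g(x)=(\theta'-L\|x-x_0\|^s)_+ .$$
Then $\pm g\in\mathcal F$. Regarding $g$ as an array, $J\|g\|_1\sim k_1:=(1-\delta)^{s+2}k$. We claim that
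$$W(\varepsilon+g,\varepsilon-g)\le(2+o(1))k_1.\tag{4.10}$$

Fix a small $a>0$. Cover the support of $g$ by $M=O(a^{-2})$ disjoint lattice squares of side $\ell=\lceil ah\sqrt N\rceil$. Let $\bar g$ equal the minimum of $g$ on each square, and zero elsewhere. Then $\limsup\|g-\bar g\|_1/k$ tends to zero with $a$.

The squares and the complement of their union partition $\mathbf Z^2$. On each part, compute the errors from an innovation field that equals $\xi$ on that part and is a fresh independent copy elsewhere. Call the result $\widetilde\varepsilon$. Its restrictions to the parts are independent and have the correct laws, so it satisfies the bound in (A2).

Let $d_i$ be the $\|\cdot\|_\infty$-distance from $i$ to the complement of its part. Then $E\min(1,|\varepsilon_i-\widetilde\varepsilon_i|)\le2\Delta(d_i)$. At most $CM(\ell+r)$ sites have $d_i=r$. Taking $u_i=\Delta(d_i)^{1/2}$ in (4.3), we get
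$$W(\varepsilon,\widetilde\varepsilon)\le CM\ell=o(k),$$
where the last step uses (2.1).

Coupling independently on the squares and using (2.2) gives $W(\widetilde\varepsilon+\bar g,\widetilde\varepsilon-\bar g)\le2J\|\bar g\|_1$. Together with (4.2),
$$W(\varepsilon+g,\varepsilon-g)\le2B\|g-\bar g\|_1+2J\|g\|_1+o(k).$$
Letting $a\downarrow0$ proves (4.10).

*Step 3: the lower bound.* Couple $Y^+\overset d=\varepsilon+g$ and $Y^-\overset d=\varepsilon-g$ so that $H=H(Y^+,Y^-)$ has mean at most $(2+o(1))k_1$. We first show that $H$ is concentrated.

Let $k_2=\lfloor(1-\delta')k_1\rfloor$ with $0<\delta'<1$. Apply (4.9) with budget $k_2$. With probability tending to one, the resulting estimator has error strictly below $\theta'$ on all arrays within distance $k_2$ of $Y^+$, and likewise for $Y^-$. If $H\le2k_2$, some array is within distance $k_2$ of both, and this is impossible because the two targets differ by $2\theta'$. So $P(H\le2k_2)\to0$.

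This holds for every $\delta'$. With the bound on the mean, it gives $H/(2k_1)\to1$ in probability. In particular $P(H\le2k)\to1$.

On the event $H\le2k$, one array is admissible for both $Y^+$ and $Y^-$. At this array, any estimator errs by at least $\theta'$ for $g$ or for $-g$. The two error probabilities therefore sum to at least $1-o(1)>2\alpha$. Hence $R^*\ge(1-\delta)^s\theta(J)$ eventually. With (4.9), this proves (3.2). □

The proof of Theorem 3.2 rests on a correlation inequality. Let $\mathbb T=\{-n,\dots,n\}^2$ be the discrete torus. Let $X$ have density (2.3) on $\mathbb T$, with the differences $i-j$ reduced to $\mathbb T$.

Call $G$ *sign-monotone* if replacing a negative coordinate by any positive value never decreases $G$. Nothing is required when a coordinate changes without changing sign.

**Lemma 4.5** *There is $\eta(\kappa)>0$ such that the following holds on every torus when $\eta\le\eta(\kappa)$. If $G$ is bounded, Borel, translation invariant, sign-monotone, and continuous in each coordinate on $(0,\infty)$, then*
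$$E\{G(X)V'(X_0)\}\ge0.$$

*Proof* Write $\Phi_{jl}$ and $b_{jl}$ for the interaction and its bound on the bond $\{j,l\}$. Put $a_{jl}=b_{jl}^{1/2}$, so that $\sum_la_{jl}\le\eta$.

*Step 1: clusters.* Define
$$\bar\Phi_{jl}=\max\{\Phi_{jl}(y_j-y_l),\ \Phi_{jl}(y_j+y_l)\},\qquad v_{jl}=e^{\bar\Phi_{jl}-\Phi_{jl}(y_j-y_l)}-1 .$$
The function $\bar\Phi_{jl}$ depends only on $|y_j|$ and $|y_l|$. Evenness and $|\Phi_{jl}''|\le b_{jl}$ give
$$0\le v_{jl}\le e^{2b_{jl}|y_j||y_l|}-1,\qquad\Big|\bar\Phi_{jl}-\Phi_{jl}(y_l)-|\Phi_{jl}'(y_l)||y_j|\Big|\le\tfrac12b_{jl}y_j^2.\tag{4.11}$$
For a set $\omega$ of bonds, called *open*, define the probability density
$$w(y,\omega)\propto\prod_je^{-V(y_j)}\prod_{\{j,l\}}e^{-\bar\Phi_{jl}}\prod_{\{j,l\}\in\omega}v_{jl}.$$
Its $y$-marginal is the law of $X$. Below, $\int$ denotes integration in $y$ and summation over $\omega$.

A *cluster* is a connected component of $(\mathbb T,\omega)$. For $S\subset\mathbb T$, let $\sigma_S$ change the sign of $y$ on all clusters that meet $S$. The density $w$ is invariant under $\sigma_S$.

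Write $\bar y_j=\max(1,|y_j|)$. Call $j$ *free* if $a_{jl}|y_l|\le\bar y_j$ for every open bond $\{j,l\}$. An isolated site is free.

Let $G_j$ be the infimum of $G$ over $y_j>0$, with the other coordinates fixed. It does not depend on $y_j$. By sign-monotonicity, $(G-G_j)y_j\ge0$. Put
$$\mathcal I=\int|G-G_j|\,|y_j|\,I(j\text{ is free})\,w .$$
By translation invariance, $\mathcal I$ does not depend on $j$.

Let $\pi_S=\prod_{l\in S}\min(1,|y_l|)$. Let $\mathcal U(S)$ be the set of functions $u(y,\omega)$ with $|u|\le\pi_Sw$ and $u\circ\sigma_S=-u$. Thus $\mathcal U(\emptyset)=\{0\}$. For a constant $\Theta\ge1$ chosen below, set
$$\mathcal M=\max_S\ \Theta^{-|S|}\sup_{u\in\mathcal U(S)}\Big|\int Gu\Big|<\infty .$$
We shall prove $\mathcal M\le\mathcal I$ and deduce the lemma from it.

*Step 2: erasing a free site.* Let $j\notin S$. Suppose that $u$ vanishes unless $j$ is free, and that
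$$|u|\le|y_j|\,\pi_Sw,\qquad u\circ\sigma_{S\cup\{j\}}=-u.\tag{4.12}$$
Then clearly
$$\int|G-G_j|\,|u|\le\mathcal I.\tag{4.13}$$
To bound $\int G_ju$, split $u=\sum_Ou_O$ according to the set $O$ of open neighbours of $j$.

Fix the other coordinates. Let $q(z)$ be the value of $\exp\{-V(y_j)-\sum_l\bar\Phi_{jl}\}$ at $y_j=z$, and let $c_*=\sum_l|\Phi_{jl}'(y_l)|$. By (4.11),
$$e^{-(\kappa+1)z^2/2-c_*|z|}\le q(z)/q(0)\le e^{-(1-\eta)z^2/2-c_*|z|}.\tag{4.14}$$
Let $\nu$ be the probability density on $[-1,1]$ proportional to $|z|q(z)$. It is even, and depends on the other coordinates only through their absolute values.

Now close the bonds at $j$ and resample $y_j$ from $\nu$. This maps $u_O$ to the function
$$u_O'(z,y_{-j},\omega')=\nu(z)\int_{\mathbf R}u_O\big(y_j,y_{-j},\ \omega'\cup\{\{j,l\}:l\in O\}\big)\,dy_j ,$$
defined when $j$ is isolated in $\omega'$, and zero otherwise. We have $\int G_ju_O=\int G_ju_O'$.

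The old clusters meeting $S\cup\{j\}$ consist of $j$ together with the new clusters meeting $S\cup O$. Substituting $y_j\mapsto-y_j$ in the integral therefore shows that
$$u_O'\circ\sigma_{S\cup O}=-u_O'.\tag{4.15}$$

If $j$ is free and $l\in O$, then $b_{jl}|y_l|\le a_{jl}\bar y_j\min(1,|y_l|)$. Use (4.11), the inequality $e^t-1\le te^t$, and $t^r\le r!\,e^t$. They give
$$\prod_{l\in O}v_{jl}\le\pi_O\,e^{2\eta\bar y_j^2}\prod_{l\in O}(2a_{jl}\bar y_j^2)\le\pi_O\,e^{(2\eta+1/16)\bar y_j^2}\,|O|!\prod_{l\in O}(32a_{jl}).$$
Since $\eta\le1/16$, (4.14) yields
$$\frac{\int_{\mathbf R}|z|q(z)e^{(2\eta+1/16)(1+z^2)}dz}{\int_{-1}^1|z|q(z)\,dz}\le C(\kappa)\frac{\int_0^\infty ze^{-z^2/4-c_*z}dz}{\int_0^1ze^{-c_*z}dz}\le C_1 .$$
The constant $C_1$ depends only on $\kappa$, because the last two integrals are both of order $(1+c_*)^{-2}$. This uniformity in $c_*$ is what allows the other coordinates to be arbitrarily large. Combining these bounds,
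$$|u_O'|\le c_O\,|z|I(|z|\le1)\,\pi_{S\cup O}\,w,\qquad c_O=C_1|O|!\prod_{l\in O}(32a_{jl}).\tag{4.16}$$

By (4.15) and (4.16), $u_O'\in c_O\,\mathcal U(S\cup O)$. Also $j$ is free on the support of $u_O'$. Hence
$$\Big|\int G_ju_O\Big|\le\Big|\int Gu_O'\Big|+\int|G-G_j||u_O'|\le c_O\big(\Theta^{|S|+|O|}\mathcal M+\mathcal I\big).$$
If $S=O=\emptyset$, the left side is zero by (4.15).

Put $C_2=C_1+1$ and $\Theta=4(1+C_2)$. Then
$$\zeta:=\sum_{O\ne\emptyset}c_O\Theta^{|O|}\le C_1\sum_{r\ge1}(32\eta\Theta)^r,$$
which tends to zero with $\eta$. Take $\eta$ so small that $\zeta\le1$. Summing over $O$, we obtain
$$\Big|\int G_ju\Big|\le\begin{cases}C_2(\Theta^{|S|}\mathcal M+\mathcal I)&\text{for every }S,\\ \zeta(\mathcal M+\mathcal I)&\text{if }S=\emptyset.\end{cases}\tag{4.17}$$

*Step 3: finding a free site.* Start at a site $p$. While the current site $j$ is not free, move to the first open neighbour $l$, in a fixed order, with $a_{jl}|y_l|>\bar y_j$. Absolute values increase strictly, so the path $\Gamma$ ends at a free site in the cluster of $p$. The path depends only on $\omega$ and the absolute values of the coordinates.

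For a path of positive length, let $a(\Gamma)$ be the product of the $a_{jl}$ along it. If it ends at $j$, then
$$\bar y_p\le a(\Gamma)|y_j|.\tag{4.18}$$
Summing over all paths of positive length from $p$ gives $\sum_\Gamma a(\Gamma)\le\eta/(1-\eta)\le2\eta$.

Let $u\in\mathcal U(S)$ with $S\ne\emptyset$. Choose $p\in S$, and split $u$ according to the path from $p$.

* The part on which $p$ is free satisfies (4.12) with $j=p$ and the set $S\setminus\{p\}$.
* The part with a path $\Gamma$ ending at $j\ne p$, divided by $a(\Gamma)$, satisfies (4.12) with the set $S\setminus\{j\}$. Indeed, $1\le a(\Gamma)|y_j|$ by (4.18), and $\sigma_S=\sigma_{S\cup\{j\}}$ on this part.

Applying (4.13) and (4.17) to each part gives
$$\Big|\int Gu\Big|\le(1+2\eta)(1+C_2)\,\mathcal I+C_2\big(\Theta^{|S|-1}+2\eta\,\Theta^{|S|}\big)\mathcal M .$$
Divide by $\Theta^{|S|}\ge\Theta$. If $2\eta C_2\le1/4$, we get $\mathcal M\le\mathcal I/2+\mathcal M/2$. Thus $\mathcal M\le\mathcal I$.

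*Step 4: conclusion.* Take $u=V'(y_0)w$. It changes sign under $\sigma_{\{0\}}$, and $1\le V'(y_0)/y_0\le\kappa$. Split it according to the path from $0$.

Let $u^0$ be the part on which $0$ is free. Since $(G-G_0)y_0\ge0$, we have $\int(G-G_0)u^0\ge\mathcal I$. By (4.17) with $S=\emptyset$, we have $|\int G_0u^0|\le2\kappa\zeta\mathcal I$.

By (4.18), the part with a path $\Gamma$ of positive length, divided by $\kappa a(\Gamma)$, satisfies (4.12) with $S=\emptyset$. Its contribution to $\int Gu$ is therefore at most $\kappa a(\Gamma)(1+2\zeta)\mathcal I$ in absolute value. Altogether,
$$E\{G(X)V'(X_0)\}\ge\{1-2\kappa\zeta-2\eta\kappa(1+2\zeta)\}\,\mathcal I .$$
The right side is nonnegative once $\eta$ is small enough in terms of $\kappa$. □

*Proof of Theorem 3.2* Let $\Psi$ be a score of side $\ell$. On a torus of side larger than $\ell$, put
$$G(y)=\#\{i:y_i>0\}-\ell^{-2}\sum_{i\in\mathbb T}\Psi(y_{i+Q_\ell}).$$
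By (2.4), changing one coordinate changes the second term by at most one. So $G$ is sign-monotone and satisfies the conditions of Lemma 4.5.

The interactions in (2.3) are unchanged by a common shift of all coordinates. Therefore
$$\frac d{dt}EG(X+t\mathbf 1)\Big|_{t=0}=\sum_{i\in\mathbb T}E\{G(X)V'(X_i)\}\ge0 .$$
The left side equals $|\mathbb T|\{f_{\mathbb T}(0)-\ell^{-2}E\dot\Psi(X_{Q_\ell})\}$, where $f_{\mathbb T}$ is the density of $X_0$. Let the torus grow. Lemma B gives $\lambda(\Psi)\le f(0)$, and Lemma 4.2 gives $J\le f(0)$. Hence $J=f(0)$, and Theorem 3.1 proves minimaxity.

Finally, $f$ is even and unimodal by Lemma B. Independent errors with this density satisfy (A2) with $B=f(0)$, so they too have $J=f(0)$. □

*Proof of Theorem 3.3* By stationarity we may take $S\subset Q_\ell$. Let $U\subset\mathbf R^S$ be a Borel set that is stable under replacing a nonpositive coordinate by a positive one. Then
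$$\Psi(y)=\#\{j\in Q_\ell:y_j>0\}-I(y_S\in U)$$
satisfies (2.4). With $\mathbf w=\Sigma_S^{-1}\mathbf 1$, dividing (4.4) by $t$ and letting $t\downarrow0$ gives
$$J\ge f(0)-\ell^{-2}E\{\mathbf w^\top\varepsilon_S\,I(\varepsilon_S\in U)\}.$$
It suffices to make this expectation negative. In case (a), take the nonempty open set $U=\{y\in(0,\infty)^S:\mathbf w^\top y<0\}$.

In case (b), let $S=\{j:\|j\|_1\le2\}$ and choose $c$ with $1/4<c<2|\beta|$. For $a,\delta>0$, let $U$ consist of the $y$ such that

* $a<y_0<a+\delta$;
* $0<y_j<\delta$ when $\|j\|_1=2$;
* $y_j\notin[-ca,0]$ when $\|j\|_1=1$.

This set has the required stability. For $\|j\|_1\le1$, all neighbours of $j$ lie in $S$, so $\mathbf w_j=1-4\beta$. Given the other coordinates of $\varepsilon_S$, the four neighbours of $0$ are independent normal variables. Hence, as $\delta\downarrow0$,
$$E(\mathbf w^\top\varepsilon_S\mid\varepsilon_S\in U)\to(1-4\beta)\{a+4E(\chi\mid\chi\notin[-ca,0])\},\qquad\chi\sim N(\beta a,1).$$
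We have $0<c-|\beta|<|\beta|$. So, as $a\to\infty$,
$$E\{(\chi+ca)I(\chi>0)\}/P(\chi<-ca)\to0 .$$
The conditional mean of $\chi$ is thus at most $-ca+o(1)$. Since $4c>1$, the limit above is negative for large $a$. □

*Proof of Theorem 3.4* Put $h=(k/N)^{3/(2s+6)}$, $\tau=h^s$ and $\ell=\lceil\tau^{-1/3}\rceil$. Then $Nh^2/\ell^2\sim k$ and $\tau\ell Nh^2\sim k$.

For the upper bound, sample a fixed smooth nonnegative bump supported inside the unit square, and normalize. This gives weights $w$ on $Q_\ell$ with
$$\sum_jw_j=1,\qquad\|w\|_2\le C/\ell,\qquad\|w-\mathsf Aw\|_2\le C\ell^{-3}.\tag{4.19}$$
Place an $M\times M$ array of adjacent squares of side $\ell$ around $x_0$, where $M=\lceil10\sqrt k\rceil$. It lies within distance $Ch$ of $x_0$. In each square form the $w$-weighted average of the data.

Without corruption, each average differs from the value of $m^\circ$ at the weighted centre of its square by at most $C\tau$ in $L^1$. By Markov's inequality, with probability at least $1-\alpha$, nine tenths of these differences are at most $C_\alpha\tau$. The adversary affects at most $M^2/100$ squares.

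Estimate $m$ by an affine function that is within $C_\alpha\tau$ of at least four fifths of the observed averages. On the event just described, $m^\circ$ is one such function. Any other differs from it by at most $2C_\alpha\tau$ at three fifths of the centres. The centres form a regular grid, so this affine difference is $O(\tau)$ on the whole array. Thus $R^*=O(\tau)$.

For the lower bound, take $g=(c\tau-L\|x-x_0\|^s)_+$ with $c<1$ small. For each site $i$, let $v^{(i)}$ be $e_i$ minus the bilinear interpolation weights at the four corners of its cell in $\ell\mathbf Z^2$. This vector has at most five nonzero entries. Its sum and first moments vanish, so its Fourier transform is bounded by $C\min(1,\ell^2\|\omega\|^2)$.

The symbol of $1-\mathsf A$ is of order $\|\omega\|^2$ on $[-\pi,\pi]^2$. By Parseval's identity, $v^{(i)}=u-\mathsf Au$ for some $u$ with $\|u\|_2\le C\ell$. Shifting $\xi$ by $tu$ changes its law by at most $|t|\|u\|_2$ in total variation. Hence (4.1) gives
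$$W(\varepsilon,\varepsilon+tv^{(i)})\le C|t|\ell .$$
The array $g-\sum_ig(x_i)v^{(i)}$ is supported on at most $C(c^{2/s}Nh^2/\ell^2+1)$ points of $\ell\mathbf Z^2$, which we may change outright. So
$$W(\varepsilon+g,\varepsilon-g)\le C\ell\|g\|_1+C(c^{2/s}k+1)\le C(c^{2/s}k+1).$$
For small $c$, Markov's inequality gives a coupling with $P(H\le2k)>2\alpha$. The two-point argument at the end of the proof of Theorem 3.1 gives $R^*\ge c\tau$. □

*Remark 4.1* For the field of Example 3.3 with $\vartheta<1$, apply (4.4) to $\Psi(y)=I(w^\top y>0)$, with $w$ as in (4.19). This gives
$$J\ge\frac1{\sqrt{2\pi}\,\ell^2\|w-\vartheta\mathsf Aw\|_2}\ge\frac c{(1-\vartheta)\ell+\ell^{-1}} .$$
Taking $\ell\asymp(1-\vartheta)^{-1/2}$ proves the bound stated there.

## Appendix

Lemma A collects the published results used in the proofs.

**Lemma A**

*(i) (Kantorovich–Rubinstein; Villani 2003, Theorem 1.14.) On a Polish space with a bounded metric $d$, the minimal transport cost between two laws $\mu,\nu$ equals $\sup\int\varphi\,d(\mu-\nu)$, taken over functions that are 1-Lipschitz for $d$.*

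*(ii) (Pollard 1991.) If random convex functions on $\mathbf R^d$ converge pointwise in probability to a finite deterministic function, the convergence is uniform in probability on compact sets.*

*(iii) (Brascamp and Lieb 1976.) Suppose a density on $\mathbf R^d$ is proportional to $e^{-\mathcal H}$, with $\nabla^2\mathcal H\ge c\,\mathrm{Id}$ and $c>0$. Then its marginals are log-concave, and every coordinate has variance at most $1/c$.*

The next lemma uses a standard coupling of Langevin equations, as in Funaki and Spohn (1997).

**Lemma B** *The limit in (A4) exists and satisfies (A1)–(A3), and its marginal density $f$ is even and unimodal. The torus fields converge to it in finite-dimensional law, and $f_{\mathbb T}(0)\to f(0)$.*

*Proof* Write the density (2.3) as a multiple of $e^{-\mathcal H_S}$. The Hessian of $\mathcal H_S$ is bounded, and is at least $1-2\sum b_j\ge1/2$. The density is even, so by Lemma A(iii) all coordinates have second moment at most $2$.

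Let $B_i$ be independent two-sided Brownian motions. The drift of
$$d\phi_i=-\partial_i\mathcal H_S(\phi)\,dt+\sqrt2\,dB_i,\qquad i\in S,$$
is Lipschitz and strictly contractive. So the equation has a unique stationary solution $\phi^S$. It is a function of the increments of $(B_i)_{i\in S}$, and $\phi^S(0)$ has law $\mu_S$.

For $S\subset S'$ and $i\in S$, let $\delta_i=\phi_i^S-\phi_i^{S'}$. The noise cancels, so almost everywhere
$$\frac d{dt}|\delta_i|\le-|\delta_i|+\sum_{j\in S}b_{i-j}(|\delta_i|+|\delta_j|)+\sum_{j\in S'\setminus S}b_{i-j}|\phi_i^{S'}-\phi_j^{S'}| ,$$
where $b_0=0$. The two solutions are jointly stationary. Hence $u_i=E|\delta_i|$ satisfies
$$u_i\le2\sum_{j\in S}b_{i-j}u_j+6\sum_{j\notin S}b_{i-j}.$$
Choose $c>0$ with $\sum_jb_je^{c\|j\|_\infty}\le1/4$, and let $d_i$ be the $\|\cdot\|_\infty$-distance from $i$ to $S^c$. Taking the maximum of $u_ie^{cd_i}$ over $S$ gives $u_i\le3e^{-cd_i}$.

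So $\phi_i^S(0)$ converges in $L^1$ as $S\uparrow\mathbf Z^2$. The limit is a translation-equivariant function of the Brownian motions, and satisfies (A1) with $\Delta(r)=\min(1,3e^{-cr})$. The same comparison applies with $S'$ replaced by a torus and $S$ by its central square of half the side. This proves convergence of the torus fields.

In every finite system, free or periodic, integration by parts gives $E(\partial_0\mathcal H)^2=E\partial_0^2\mathcal H\le\kappa+1$. This yields (A2) with a uniform constant, and the bound passes to weak limits.

It also bounds the Fisher information of the one-site marginals. Their densities are therefore uniformly bounded and equicontinuous, and so converge to $f$ locally uniformly. They are even and log-concave. Hence $f$ is continuous, even and unimodal, and $f(0)>0$. Symmetry of the whole field passes to the limit as well. □
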